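\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,fullpage}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\out}{\mathrm{out}}
\newcommand{\probe}{\mathrm{probe}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{How Large Must a Policy Class Be for\\
Policy Newton Algorithms to Avoid All Traps?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Policy Newton algorithms for reinforcement learning converge to a second-order stationary point (SOSP) of the value function. We ask when the policy can be parameterized so that every such point is near-optimal, and we prove bounds that range over all parameterizations. First, escaping saddle points can save exponentially many parameters. On trees of depth $H$ with a cost-free action in each state, $4H+10$ parameters suffice to make every approximate SOSP near-optimal. On the same problems, every continuous update rule on a compact convex set has a fixed point that is $\frac12$-suboptimal, unless the policy has $2^H-1$ parameters, as many as a lookup table. Second, we find the limit of this approach under linear function approximation. For two-action linear MDPs with $d$ features, horizon $H$ and full coverage, the smallest policy class whose approximate SOSPs are all $\epsilon$-optimal has worst-case size $d^{\Theta(\sqrt{H/\epsilon})}$. Here size bounds the number of parameters, the smoothness constants and the inverse tolerance. Thus no architecture of polynomial size is free of traps on these problems, although least squares solves them.
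\end{abstract}

\section{Introduction}

Reinforcement learning (RL) seeks a policy of low expected cost in a Markov decision process (MDP) whose model is unknown. When the state space is large, one usually parameterizes the policy and runs a local method on its parameters. The objective is non-convex, so gradient methods may stall at saddle points. \citet{maniyar} addressed this with the cubic-regularized policy Newton algorithm (CR-PN). It reaches an $\epsilon$-second-order stationary point (SOSP) from $O(\epsilon^{-3.5})$ trajectories, for any smooth policy class. Variance reduction has since lowered this to $\tilde O(\epsilon^{-3})$ \citep{khorasani,sun}.

The purpose of avoiding traps is to obtain a good policy, and these results do not say how good an SOSP is. That depends on the policy class, which the designer is free to choose. Two questions follow. Are saddle points merely an artifact of a poor parameterization, so that a better one would make second-order guarantees unnecessary? And does a well-chosen class of moderate size make every SOSP near-optimal, at least on problems known to be easy? We answer both in the negative, with tight bounds.

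Our results are the following.\\[0.5ex]
\textit{(a) An exponential gain from escaping saddle points:} For trees of depth $H$ with a free action in every state, we give a class with $4H+10$ parameters in which all approximate SOSPs are near-optimal. A continuous update rule needs exactly $2^H-1$ policy parameters to have no bad fixed point, whatever its regularizer, preconditioner or critic (Theorem~\ref{thm:sep}).\\[0.5ex]
\textit{(b) A tight limit for linear MDPs:} A class in which all approximate SOSPs are $\epsilon$-optimal needs size $d^{\Omega(\sqrt{H/\epsilon})}$ (Theorem~\ref{thm:lower}). For a fixed number of actions and a fixed coverage constant, the exponent is attained up to a constant factor (Theorem~\ref{thm:upper}).\\[0.5ex]
\textit{(c) A construction of trap-free classes:} Both upper bounds come from one construction, which turns a discrete local search over policies into a smooth policy class (Proposition~\ref{prop:compile}). The objective remains the plain expected cost.

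\paragraph{Related work.}
Second-order guarantees for policy search go back to \citet{zhang} and \citet{yang}. Global guarantees are usually derived from first-order conditions, under closure or gradient domination assumptions \citep{bhandari,agarwal}, or with entropy regularization \citep{chen}. \citet{li} prove an exponential lower bound for the tabular softmax class, and \citet{levin} study how a smooth lift changes first- and second-order stationary points. We know of no earlier bound on the size of a trap-free policy class that holds for all parameterizations.

The work closest to (b) is on evolvability. \citet{feldman08} relates evolution to correlational statistical queries. \citet{feldman11} proves a $d^{\Omega(\log(1/\epsilon))}$ bound for learning conjunctions from such queries, by choosing the input distribution so as to erase low Fourier coefficients. We borrow that device. Our larger exponent comes from combining it with polynomial features, as in \citet{dk}, and with a dual polynomial in the style of \citet{spalek}. Our upper bounds use one-sided polynomial approximation \citep{kanade}, the reconstruction idea of \citet{feldman17}, and the two-copy trick from the complexity of local search \citep{krentel}. \citet{abbe} also encode algorithms in architectures, but they prescribe the initialization, whereas we control the whole landscape. The lower bound in (a) is a fixed-point version of the topological Radon theorem \citep{bb}. It is proved by a parity argument like that of \citet{barany}, and is akin to lower bounds on nonlinear widths \citep{devore}.

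Section~\ref{sec:frame} fixes the setting, and Section~\ref{sec:class} describes the construction. Section~\ref{sec:main} states the theorems, Section~\ref{sec:proofs} proves them, and Section~\ref{sec:concl} concludes.

\section{Policy optimization framework}\label{sec:frame}

We consider undiscounted MDPs with horizon $H$, a finite state set $\cS$, a set $\cA$ of $A\ge2$ actions, and costs $|c(s,a)|\le1$. The state includes the step $h$. We write $J(\pi)$ for the expected total cost of a policy $\pi$, $Q_h^\pi$ for its action-value function, and $d_h^\pi$ for its state distribution at step $h$. A policy is \emph{$\epsilon$-optimal} if $J(\pi)\le J^*+\epsilon$, where $J^*$ is the minimum over all policies.

A \emph{family} is a set of MDPs with common $\cS$, $\cA$ and $H$. A \emph{policy class} $\{\pi_\theta:\theta\in\R^p\}$ may depend on the family, but not on the unknown member. We put $J(\theta)=J(\pi_\theta)$ and impose the regularity conditions of \citet{maniyar}.

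\begin{assumption}[Smooth policy class]\label{ass}
There are constants $G,L_1,L_2>0$ such that, for all $s$ and $a$, we have $\|\nabla\log\pi_\theta(a|s)\|\le G$ and $\|\nabla^2\log\pi_\theta(a|s)\|\le L_1$, and $\nabla^2\log\pi_\theta(a|s)$ is $L_2$-Lipschitz in $\theta$.
\end{assumption}

\begin{definition}[Trap-free class]
A point $\theta$ is a \emph{$\delta$-SOSP} if $\|\nabla J(\theta)\|\le\delta$ and $\lambda_{\min}(\nabla^2J(\theta))\ge-\delta$. A class is \emph{$\epsilon$-trap-free of size $N$} for a family if $p,G,L_1,L_2\le N$ and, in every member of the family, every $(1/N)$-SOSP is $\epsilon$-optimal.
\end{definition}

The size collects the quantities on which the guarantees of policy Newton algorithms depend. On an $\epsilon$-trap-free class of size $N$, these algorithms return an $\epsilon$-optimal policy with high probability, from any initial point, using $\mathrm{poly}(N,H)$ trajectories.

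We study two families. In the first, the costs are shaped so that acting greedily is optimal.

\begin{definition}[Shaped trees]
The family $\mathcal T_H$ has horizon $H+1$. Its states are the binary strings of length at most $H$, and each episode starts at the empty string. The action \emph{stop} costs $1$ and ends the episode. At a string $s$ with $|s|<H$, the move $a\in\{0,1\}$ leads to $sa$ and costs $c(s,a)\in[0,1]$. These costs are arbitrary, subject to $\min\{c(s,0),c(s,1)\}=0$. At a string of length $H$, both moves are free and end the episode. Thus $J^*=0$.
\end{definition}

The second family is the usual linear model, with good coverage of the states.

\begin{definition}[Linear family]
Fix features $\phi:\cS\times\cA\to[-1,1]^d$ and $C\ge1$. An MDP belongs to $\mathcal L(\phi,C)$ if the following hold for all $\pi$ and $h$.
\begin{enumerate}
\item[(i)] $Q_h^\pi(s,a)=b(s)+\ip{u}{\phi(s,a)}$ for some function $b$ and some $u$ with $\|u\|_1\le1$.
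\item[(ii)] $d_h^{\pi^*}\le C\,d_h^\pi$, where $\pi^*$ is a fixed optimal policy.
\end{enumerate}
\end{definition}

Linear MDPs \citep{jin} satisfy (i) once their costs are rescaled.

\section{A trap-free policy class}\label{sec:class}

Call a family \emph{tree-shaped} if each state can be reached by only one history, the same in all members. Shaped trees and one-step problems are examples. In such a family, drawing a policy at random before the episode is equivalent to following a single Markov policy \citep{kuhn}.

The input to the construction is a local search whose potential is the cost of a policy plus a known term. The known term will be paid for in real cost, at an exchange rate $B$ that we do not know.

\begin{definition}[Improvement scheme]\label{def:scheme}
Let $\epsilon,\Delta\in(0,1]$. An improvement scheme assigns to each label $w\in\{0,1\}^n$ successor labels $w^{(1)},\dots,w^{(D)}$, policies $\out(w)$ and $\probe(w)$, and a number $r(w)\in[0,1]$. It also specifies $D'$ \emph{anchor} pairs of policies $(\pi_i^0,\pi_i^1)$. Put
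\[
B^*=\frac1{D'}\sum_{i=1}^{D'}|J(\pi_i^1)-J(\pi_i^0)|.
\]
We require that, in each member of the family, either every policy is $\epsilon$-optimal, or the following holds: $B^*\ge2\Delta$, and for every $B\in[B^*/2,B^*]$ the potential $\Psi(w)=J(\probe(w))+B\,r(w)$ satisfies
\begin{equation}\label{eq:scheme}
\Psi(w^{(j)})\ge\Psi(w)-2\Delta\ \text{ for all }j\quad\Longrightarrow\quad\out(w)\text{ is $\epsilon$-optimal}.
\end{equation}
\end{definition}

Given a scheme, let $\bar n=4n+D+2$ and
\[
\gamma=\frac{\Delta}{2H},\quad \kappa_1=\frac{\Delta\gamma}{80DH},\quad \kappa_2=\frac{\kappa_1\gamma}{4n},\quad \lambda=\frac{\kappa_2}8,\quad \omega=\frac{\epsilon}{20H},\quad \eta=\frac{\lambda\Delta\omega}{4\bar nH}.
\]
A \emph{configuration} $\xi\in\{0,1\}^{\bar n}$ consists of four labels $w_0,w_1,v_0,v_1$, two selector bits $\sigma,\tau$, and flags $z_1,\dots,z_D$. The labels $w_0,w_1$ carry out the search, the flags mark improving successors, and $v_\tau$ names the policy that is played most of the time.

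Write $w=w^{(0)}=w_\sigma$. Let $j(z)$ be the least $j$ with $z_j=1$, or $0$ if there is none. Let $\hat w$ be the random label that equals $w^{(j)}$ with probability $\kappa_1z_j$ for $j=1,\dots,D$, and equals $w$ otherwise. With $|\cdot|$ denoting Hamming distance, put
\[
\mathrm{dist}(\xi)=|w_{1-\sigma}-w^{(j(z))}|+|v_{1-\tau}-w|,\qquad
\bar r(\xi)=\E[r(\hat w)\mid\xi]+\kappa_1\gamma\sum_jz_j+\kappa_2\,\mathrm{dist}(\xi)\in[0,2].
\]
The parameter is $\theta=(t,\alpha)\in\R^{\bar n}\times\R^{D'}$, and $\pi_\theta$ acts as follows.
\begin{enumerate}
\item Draw $\xi,\xi'\in\{0,1\}^{\bar n}$ and $\zeta\in\{0,1\}^{D'}$, with all bits independent. The bits $\xi_i$ and $\xi_i'$ have mean $x_i=\frac12(1-(1-\eta)\cos t_i)$, and $\zeta_i$ has mean $\frac12(1-(1-\eta)\cos\alpha_i)$.
\item Set $W=1-\frac14(\bar r(\xi)+\lambda|\xi-\xi'|)$. Since $\lambda\bar n\le1$, we have $W\in[\frac14,1]$.
\item With probabilities $1-10\omega$, $\omega$ and $\omega$, follow $\out(v_\tau)$, $\probe(\hat w)$ and the uniform policy, respectively.
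\item With the remaining probability $8\omega$, pick $i\le D'$ uniformly. Follow $\pi_i^{\zeta_i}$ with probability $(1+W)/2$, and $\pi_i^{1-\zeta_i}$ otherwise.
\end{enumerate}

\begin{proposition}\label{prop:compile}
For a tree-shaped family with an improvement scheme, the class above is $4\epsilon$-trap-free. It has $4n+D+D'+2$ parameters and size $\mathrm{poly}(n,D,D',H,1/\Delta,1/\epsilon)$.
\end{proposition}
\begin{proof}
See Section~\ref{pf:compile}.
\end{proof}

\section{Main results}\label{sec:main}

We first compare second-order stationarity with a broad notion of first-order stationarity.

\begin{definition}[Continuous update rule]
A continuous update rule with $p$ policy parameters consists of a nonempty compact convex set $Y$ of any finite dimension, a map $(M,y)\mapsto U_M(y)\in Y$, a map $\vartheta:Y\to\R^p$, and an arbitrary assignment $\theta\mapsto\pi_\theta$. The map $U$ is jointly continuous in the costs of the MDP $M$ and in $y\in Y$, and $\vartheta$ is continuous. The policy at $y$ is $\pi_{\vartheta(y)}$.
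\end{definition}

This covers the noiseless projected forms of policy gradient, damped natural policy gradient and actor-critic, with any smooth regularizer, including entropy. The vector $y$ may hold momentum, a critic or an entire model, none of which counts towards $p$.

\begin{theorem}[\textbf{Exponential gain from second-order stationarity}]\label{thm:sep}
Consider the family $\mathcal T_H$.
\begin{enumerate}
\item[(a)] For each $\epsilon\in(0,1]$, there is an $\epsilon$-trap-free class with $4H+10$ parameters and size $\mathrm{poly}(H,1/\epsilon)$.
\item[(b)] For every continuous update rule with $p<2^H-1$, there are $M\in\mathcal T_H$ and a fixed point $y=U_M(y)$ whose policy has cost at least $J^*+\frac12$.
\item[(c)] Some continuous update rule with $p=2^H-1$ has only optimal fixed points.
\end{enumerate}
\end{theorem}
\begin{proof}
See Section~\ref{pf:sep}.
\end{proof}

\begin{remark}
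By (b), no compact convex parameterization smaller than a lookup table makes all first-order stationary points near-optimal, under any smooth regularization. Taking $U_M$ to be the $T$-th iterate from a fixed start shows that no finite number of continuous updates succeeds on all of $\mathcal T_H$ either. The bad fixed points may be unstable, but they cannot be designed away, so they must be escaped by noise or by curvature. CR-PN evades (b) because the minimizer of the cubic model is discontinuous at a strict saddle.
\end{remark}

The next theorem shows that second-order stationarity has a limit of its own.

\begin{theorem}[\textbf{Lower bound for linear MDPs}]\label{thm:lower}
Let $H/\epsilon\ge2^{13}$ and $d\ge2^{11}H/\epsilon$, and put
\[
\beta=\Big(\frac{H}{\epsilon d}\Big)^{\sqrt{H/\epsilon}/200}.
\]
There are features $\phi$ of dimension $d$, with $A=2$ and $|\cS|\le H2^d$, such that the following hold for every policy class satisfying Assumption~\ref{ass}.
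\begin{enumerate}
\item[(a)] Let $R:\R^p\to\R$ be any $C^2$ function that is bounded below, possibly zero. There are a linear MDP in $\mathcal L(\phi,1)$ and a point $\theta$ with $J(\theta)>J^*+\epsilon$ and
\begin{equation}\label{eq:trap}
\|\nabla(J+R)(\theta)\|\le3HG\beta,\qquad \lambda_{\min}\big(\nabla^2(J+R)(\theta)\big)\ge-3H\sqrt p\,(G^2+L_1)\beta .
\end{equation}
Hence every $\epsilon$-trap-free class has size at least $\frac1{6H}(\epsilon d/H)^{\sqrt{H/\epsilon}/700}$.
\item[(b)] Suppose a randomized algorithm observes $J$, $\nabla J$ and $\nabla^2J$ at $T$ adaptively chosen points, with independent $\mathcal N(0,\varsigma^2)$ noise on each entry. On some linear MDP in $\mathcal L(\phi,1)$, its output is $\epsilon$-optimal with probability at most
\[
\frac14+\frac{H\beta}{2\varsigma}\sqrt{T\big(1+G^2+p(G^2+L_1)^2\big)} .
\]
\end{enumerate}
Moreover, for all large $d$ there are features for which \eqref{eq:trap} holds with $\beta=\exp(-\Omega(d^{1/4}))$, at a point that achieves at most one percent of the optimal improvement over the uniform policy.
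\end{theorem}
\begin{proof}
See Section~\ref{pf:lower}.
\end{proof}

\begin{theorem}[\textbf{Matching upper bound}]\label{thm:upper}
For all $\phi$, $C$ and $\epsilon\le H$, the family $\mathcal L(\phi,C)$ has an $\epsilon$-trap-free class of size
\[
\big(H\log(2|\cS|A)\big)^{O(1)}\,(2d)^{O(A\sqrt{CH/\epsilon})}.
\]
\end{theorem}
\begin{proof}
See Section~\ref{pf:upper}.
\end{proof}

\begin{remark}
Take $A=2$, $C=1$, $\log|\cS|=O(d)$ and $d\ge\max\{H,(H/\epsilon)^2\}$, with $H/\epsilon$ above an absolute constant. For worst-case features, the smallest trap-free class then has size $d^{\Theta(\sqrt{H/\epsilon})}$. The gradient bound in \eqref{eq:trap} does not involve $p$, so no amount of overparameterization removes the first-order traps while $G$ stays polynomial.
\end{remark}

\begin{remark}
The MDPs behind Theorem~\ref{thm:lower} are easy to learn. It suffices to regress the costs on the features under the uniform policy and then act greedily, which is one long natural policy gradient step. That step uses the covariance of the features, which the derivatives of $J$ do not reveal. In this sense the Hessian cannot replace the Fisher matrix as a preconditioner.
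\end{remark}

\begin{remark}
Theorem~\ref{thm:lower} covers weight decay and other fixed penalties. It does not cover regularizers that average over the unknown state distribution, such as entropy. Part (b) concerns perturbed exact derivatives, and raw trajectories reveal more. The class in Theorem~\ref{thm:upper} serves to show tightness, and we make no claim about the time needed to evaluate it.
\end{remark}

\section{Proofs}\label{sec:proofs}

\subsection{Proof of Proposition~\ref{prop:compile}}\label{pf:compile}

Fix a member of the family. If all policies are $\epsilon$-optimal there is nothing to prove, so assume the other alternative of Definition~\ref{def:scheme}. For a number $B$, define
\begin{align}
V(\xi)&=\E[J(\probe(\hat w))\mid\xi]+B\,\bar r(\xi)+(\omega^{-1}-10)J(\out(v_\tau))\label{eq:V1}\\
&=\Psi(w)+\kappa_1\sum_jz_j\big(\Psi(w^{(j)})-\Psi(w)+B\gamma\big)+B\kappa_2\,\mathrm{dist}(\xi)+(\omega^{-1}-10)J(\out(v_\tau)).\label{eq:V2}
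\end{align}
When $B\in[B^*/2,B^*]$, we have $\Delta\le B\le2H$ and $B\gamma\le\Delta$, and \eqref{eq:V1} gives $|V|\le H/\omega$.

\begin{lemma}\label{lem:flip}
Let $B\in[B^*/2,B^*]$. If no flip of one bit of $\xi$ lowers $V$ by more than $B\kappa_2/2$, then $\out(v_\tau)$ is $2\epsilon$-optimal.
\end{lemma}
\begin{proof}
The bits of $w_{1-\sigma}$ and $v_{1-\tau}$ occur only in $\mathrm{dist}(\xi)$, and correcting one of them lowers $V$ by $B\kappa_2$. Hence $w_{1-\sigma}=w^{(j(z))}$ and $v_{1-\tau}=w$.

Suppose that $z\ne0$, and let $j=j(z)$. Clearing $z_j$ changes $\mathrm{dist}(\xi)$ by at most $n$, so the hypothesis gives
\[
\kappa_1\big(\Psi(w^{(j)})-\Psi(w)+B\gamma\big)\le2nB\kappa_2=\kappa_1B\gamma/2 .
\]
Flipping $\sigma$ therefore lowers the first term of \eqref{eq:V2} by at least $B\gamma/2$. Each bracket in the second term is at most $5H$ in absolute value, so that term changes by at most $10HD\kappa_1\le B\gamma/8$. The third term changes by at most $2nB\kappa_2\le B\gamma/8$, and the fourth is unchanged. Thus $V$ drops by at least $B\gamma/4>B\kappa_2/2$, a contradiction. Hence $z=0$.

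If $\Psi(w^{(j)})<\Psi(w)-2\Delta$ for some $j$, then setting $z_j=1$ changes $V$ by less than $-\kappa_1B\gamma+nB\kappa_2=-3nB\kappa_2$, which is again impossible. By \eqref{eq:scheme}, the policy $\out(v_{1-\tau})=\out(w)$ is $\epsilon$-optimal.

Finally, the hypothesis applied to the bit $\tau$ gives
\[
(\omega^{-1}-10)\big(J(\out(v_\tau))-J(\out(v_{1-\tau}))\big)\le2nB\kappa_2\le1 .
\]
Since $\omega^{-1}-10\ge1/\epsilon$, the claim follows.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:compile}]
Let $\theta=(t,\alpha)$ be a $\delta$-SOSP with $\delta=\omega\eta^3\lambda\Delta/(6D')$. Put
\[
B=\frac{1-\eta}{D'}\sum_i\big(J(\pi_i^1)-J(\pi_i^0)\big)\cos\alpha_i .
\]
Given that step 4 is used, the expected cost is a constant minus $\frac12B\,\E W$. Therefore
\begin{equation}\label{eq:J}
J(\theta)=\text{const}-4\omega B+\omega\Big(\E V(\xi)+2\lambda B\sum_ix_i(1-x_i)\Big).
\end{equation}

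\emph{The parameters $\alpha$.} Only step 4 depends on $\alpha$. As a function of $\alpha_i$, the cost is a constant minus $K_i\cos\alpha_i$, where
\[
K_i=4\omega(1-\eta)\,\E W\,\big(J(\pi_i^1)-J(\pi_i^0)\big)/D' .
\]
Stationarity gives $|K_i\sin\alpha_i|\le\delta$ and $K_i\cos\alpha_i\ge-\delta$. Since $|K_i|\le|K_i\cos\alpha_i|+|K_i\sin\alpha_i|$, it follows that $K_i\cos\alpha_i\ge|K_i|-3\delta$. Summing over $i$ and using $4\E W\ge1$, we obtain
\[
B^*\ge B\ge(1-\eta)B^*-3D'\delta/\omega\ge B^*/2 .
\]

\emph{The parameters $t$.} The function $\E V(\xi)$ is affine in $x_i$. Call its slope $V_i$, and put $y=(1-\eta)V_i/2$, $b=\lambda B(1-\eta)^2$ and $\delta'=\delta/\omega$. By \eqref{eq:J}, $J/\omega$ depends on $t_i$ through $-y\cos t_i-\frac b2\cos^2t_i$. Stationarity gives
\[
|(y+b\cos t_i)\sin t_i|\le\delta',\qquad (y+b\cos t_i)\cos t_i-b\sin^2t_i\ge-\delta' .
\]
Multiplying the second inequality by $|\sin t_i|$ and using the first, we get $b|\sin t_i|^3\le2\delta'\le b\eta^3$. Hence $|\cos t_i|\ge1-\eta$, and $x_i$ is within $\eta$ of a bit $\xi_i^\circ$. This bit is $0$ exactly when $\cos t_i>0$. The second inequality also gives $y\cos t_i\ge-\delta'-b\ge-\frac32b$, so
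\[
\mathrm{sign}(\cos t_i)\,V_i\ge-3\lambda B .
\]
We have $\xi=\xi^\circ$ with probability at least $1-\bar n\eta$. So $V_i$ differs from the corresponding slope at the vertex $\xi^\circ$ by at most $4\bar n\eta H/\omega\le\lambda B$. Thus no flip of a bit of $\xi^\circ$ lowers $V$ by more than $4\lambda B=B\kappa_2/2$.

By Lemma~\ref{lem:flip}, $\pi_\theta$ follows a $2\epsilon$-optimal policy with probability at least $1-10\omega-\bar n\eta\ge1-11\omega$. Hence $J(\theta)\le J^*+2\epsilon+22H\omega\le J^*+4\epsilon$.

\emph{Smoothness.} Let $P_\theta(s,a)$ be the expectation, over the randomly drawn policy, of the product of its action probabilities along the history that ends in $(s,a)$. The equivalent Markov policy is $\pi_\theta(a|s)=P_\theta(s,a)/\sum_{a'}P_\theta(s,a')$. The numerator and denominator are positive because of the uniform component. Both are fixed nonnegative combinations of the probabilities of the outcomes $(\xi,\xi',\zeta)$.

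Each such probability is a product of factors $\frac12(1\pm(1-\eta)\cos(\cdot))\ge\eta/2$, with at most two factors per coordinate. So its partial derivatives of order $j\le3$ are at most $(2/\eta)^j$ times its value. This property passes to nonnegative combinations. The partial derivatives of $\log\pi_\theta$ up to order three are therefore $O(\eta^{-3})$, and $G,L_1,L_2=O(p^{3/2}\eta^{-3})$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:sep}}\label{pf:sep}

\begin{proof}[Proof of (a)]
We give an improvement scheme. Let the labels encode the states $s$, using $n=H+1$ bits, with the one spare label standing for the empty string. The successors of $s$ are the empty string, $s0$ and $s1$. When $|s|=H$, the last two are replaced by $s$.

The policy $\probe(s)$ plays $s$ and then stops, while $\out(s)$ plays $s$ and then zeros. Let $r(s)=\epsilon(H-|s|)/(2H)$ and $\Delta=\epsilon/(10H)$. There is one anchor pair: both of its policies play $H$ zeros, and then one moves while the other stops. So $B^*=1$ and $\Psi(s)=1+c(s)+B\,r(s)$, where $c(s)$ is the cost of the moves in $s$.

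Let $B\in[\frac12,1]$. If $|s|<H$, the free move lowers $\Psi$ by at least $\epsilon/(4H)>2\Delta$. If $|s|=H$ and $c(s)>\epsilon$, returning to the empty string lowers $\Psi$ by more than $\epsilon/2>2\Delta$. This proves \eqref{eq:scheme}. Now replace $\epsilon$ by $\epsilon/4$ and apply Proposition~\ref{prop:compile}. The number of parameters is $4(H+1)+3+1+2=4H+10$.
\end{proof}

Part (b) rests on the following lemma, in which $S^p$ is the unit sphere of $\R^{p+1}$.

\begin{lemma}\label{lem:top}
Let $Y\subset\R^q$ be nonempty, compact and convex. Let $U:S^p\times Y\to Y$ and $\vartheta:Y\to\R^p$ be continuous. Then there are $x\in S^p$ and $y,y'\in Y$ with $U_x(y)=y$, $U_{-x}(y')=y'$ and $\vartheta(y)=\vartheta(y')$.
\end{lemma}
\begin{proof}
Extend $U_x$ and $\vartheta$ to $\R^q$ by first projecting onto $Y$. On $S^p\times\R^q\times\R^q$, define
\[
F_1(x,y,y')=\big(y-U_x(y),\ y'-U_{-x}(y'),\ \vartheta(y)-\vartheta(y')\big),\qquad F_0(x,y,y')=\big(y,\ y',\ (x_1,\dots,x_p)\big).
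\]
We need a zero of $F_1$. Both maps intertwine the free involution $(x,y,y')\mapsto(-x,y',y)$ with the linear involution $(a,a',b)\mapsto(a',a,-b)$. So they are sections of a vector bundle of rank $2q+p$ over the quotient manifold $X$, which has dimension $2q+p$. The section $F_0$ has exactly one zero in $X$, and this zero is nondegenerate. Since $Y$ is bounded, the homotopy $(1-s)F_0+sF_1$ has norm at least $1$ outside a fixed compact set.

Suppose that $F_1$ has no zero. Then its norm is bounded away from $0$. By smooth approximation and transversality \citep[Chapters 2 and 3]{hirsch}, a uniformly small perturbation of the homotopy is smooth, is transverse to the zero section, and equals $F_0$ at $s=0$. It has no zero at $s=1$ or outside the compact set. Its zero set is then a compact one-dimensional manifold with exactly one boundary point, which is impossible.
\end{proof}

\begin{proof}[Proof of (b)]
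The vectors $x=(x_\ell)$ indexed by the leaves $\ell\in\{0,1\}^H$ with $\sum_\ell x_\ell=0$ form a space of dimension $2^H-1\ge p+1$. Identify $S^p$ with a sphere in this space, centered at the origin. Every $x\in S^p$ has a positive entry, so we may define
\[
m_x(s)=\frac{\max\{\max(x_\ell,0):\ell\text{ extends }s\}}{\max_\ell x_\ell},\qquad c_x(s,a)=m_x(s)-m_x(sa).
\]
These costs lie in $[0,1]$, depend continuously on $x$, and vanish for at least one move at each state. So they define a member $M_x$ of $\mathcal T_H$.

An episode that stops costs at least $1$. An episode that finishes at the leaf $\ell$ costs $1-m_x(\ell)$, and at most one of $m_x(\ell)$ and $m_{-x}(\ell)$ is nonzero. The dynamics do not depend on $x$, so the costs of any policy in $M_x$ and $M_{-x}$ add up to at least $1$. By Lemma~\ref{lem:top}, for some $x$ the updates in $M_x$ and $M_{-x}$ have fixed points with the same policy. In one of the two MDPs this policy costs at least $\frac12$, while $J^*=0$.
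\end{proof}

\begin{proof}[Proof of (c)]
For each of the $2^H-1$ strings with $|s|<H$, let $y_s\in[0,1]$ be the probability of move $1$, and let the policy never stop. Update $y_s$ to the projection of $y_s-c(s,1)+c(s,0)$ onto $[0,1]$. At a fixed point, every costly move has probability zero.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:lower}}\label{pf:lower}

We build MDPs in which one action is better everywhere except on a hidden slice of the state space. The state distribution is tilted so that the slice is invisible to low-degree polynomials.

Fix integers $k\ge1$ and $\ell\ge2$. Let $m=8k\ell^2$ and $n\ge m$. For $z\in\{\pm1\}^n$ and a set $S$ of $m$ coordinates, let $j_S(z)=\frac12\sum_{i\in S}z_i$. Expectations $\E_z$ are over uniform $z$. Let $b_j$ be the probability that $j_S(z)=j$, for integers $|j|\le m/2$.

\begin{lemma}\label{lem:dual}
There are numbers $\nu_j$ such that $\sum_j\nu_jP(j)=0$ for every polynomial $P$ of degree at most $2k+1$, and
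\[
\nu_0=1,\qquad -1\le\nu_{\pm1}<0,\qquad |\nu_j|\le\frac{b_j}{(\ell^2-1)b_0}\ \text{ for }|j|\ge2,\qquad \sum_j|\nu_j|\le4 .
\]
\end{lemma}
\begin{proof}
Let $F(t)=(t^2-1)\prod_{i=-k}^k(t-i\ell)$. Put $\nu_j=F'(0)/F'(j)$ at the $2k+3$ roots of $F$, and $\nu_j=0$ elsewhere. Then $\sum_j\nu_jP(j)$ is a multiple of a divided difference of order $2k+2$, so it vanishes. Direct computation gives $\nu_{\pm1}=-\frac12\prod_{i=1}^k\frac{i^2\ell^2}{i^2\ell^2-1}<0$ and, for $1\le i\le k$,
\[
(i^2\ell^2-1)\,|\nu_{\pm i\ell}|=\frac{(k!)^2}{(k+i)!\,(k-i)!}=\prod_{t=1}^i\Big(1-\frac{2t-1}{k+t}\Big)\le e^{-i^2/(2k)} .
\]
For $0\le j\le m/4$, we also have
\[
\frac{b_j}{b_0}=\prod_{t=1}^j\Big(1+\frac{2t-1}{m/2-t+1}\Big)^{-1}\ge e^{-4j^2/m}.
\]
At $j=i\ell$ the two exponents agree, which proves the bound on $|\nu_j|$. Finally, $\sum_{|j|\ge2}|\nu_j|\le2\sum_{i\ge1}(4i^2-1)^{-1}=1$. Together with $\sum_j\nu_j=0$, this gives the remaining bounds.
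\end{proof}

\paragraph{The MDPs.}
Let $\Gamma=\frac23(\ell^2-1)\ge2$, and define
\[
g(j)=1-\Gamma b_0\,\frac{\nu_j}{b_j},\qquad q(j)=\frac{4j^2-2}{m^2},\qquad \frac1\kappa=\sum_jb_j\,\frac{g(j)}{q(j)},\qquad \chi=\kappa\Gamma b_0 .
\]
By Lemma~\ref{lem:dual}, we have $g(0)=1-\Gamma<0$, $g(j)\ge\frac13$ for $j\ne0$, and $\sum_jb_jg(j)=1$. Thus $g$ and $q$ have the same sign, and
\[
D_S(z)=\kappa\,2^{-n}\,g(j_S(z))/q(j_S(z))
\]
is a probability distribution. The term $j=0$ gives $1/\kappa\ge\Gamma b_0m^2/4$. Since $\sum_j|4j^2-2|^{-1}<4\le2\Gamma$ and $\sum_j|\nu_j|\le4$, we also have $1/\kappa<4\Gamma b_0m^2$. Hence
\begin{equation}\label{eq:chi}
\frac1{4m^2}<\chi\le\frac4{m^2}.
\end{equation}

The MDP $M_S$ has states $(z,h)$ and actions $a=\pm1$. At each step, $z$ is drawn afresh from $D_S$, and the cost is $-a\,q(j_S(z))$. The features are $1$, $a$ and the products $az_iz_{i'}$ for $i<i'$. They do not depend on $S$. We have
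\[
4j_S(z)^2-2=m-2+2\sum_{i<i',\ i,i'\in S}z_iz_{i'},
\]
so the cost is linear in the features, with weights of $\ell_1$-norm $(m^2-2)/m^2$. The transitions depend on neither $z$ nor $a$. So $M_S$ is a linear MDP and lies in $\mathcal L(\phi,1)$.

For a policy $\pi$, let $\bar a_\pi(z)\in[-1,1]$ be its mean action at $(z,h)$, averaged over $h$. Put $e_S(z)=\kappa(g(j_S(z))-1)$. The expected cost in $M_S$ is
\begin{equation}\label{eq:JS}
J_S(\pi)=J_0(\pi)-H\,\E_z[e_S\,\bar a_\pi],\qquad\text{where }J_0(\pi)=-H\kappa\,\E_z\bar a_\pi\ge-H\kappa .
\end{equation}
The function $J_0$ does not depend on $S$. The optimal cost is
\begin{equation}\label{eq:opt}
J_S^*=-H\kappa\sum_jb_j|g(j)|=-H\kappa\big(1+2(\Gamma-1)b_0\big)\le-H(\kappa+\chi).
\end{equation}

\begin{lemma}\label{lem:hide}
Let $\beta_0=(m/n)^{k+1}$, and let $S$ be uniformly random. For every function $f$ from $\{\pm1\}^n$ to a Euclidean space,
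\[
\E_S\big\|\E_z[e_Sf]\big\|^2\le\beta_0^2\,\E_z\|f\|^2 .
\]
\end{lemma}
\begin{proof}
Since $b_1\ge b_0/2$, we have $|\nu_j|/b_j\le2/b_0$ for all $j$. Using $b_0\ge1/(m+1)$, \eqref{eq:chi} and $m\ge32$, we get
\[
\E_ze_S^2=\chi^2\sum_j\nu_j^2/b_j\le8\chi^2/b_0\le1 .
\]
The function $e_S$ depends only on the coordinates in $S$. For $I\subseteq S$, the mean of $\prod_{i\in I}z_i$ given $j_S(z)=j$ is a Krawtchouk polynomial of degree $|I|$ in $j$. By Lemma~\ref{lem:dual}, the Fourier coefficient $\hat e_S(I)$ therefore vanishes unless $I\subseteq S$ and $|I|\ge2k+2$. The Cauchy--Schwarz inequality gives
\[
\big\|\E_z[e_Sf]\big\|^2\le\sum_{I\subseteq S,\ |I|\ge2k+2}\|\hat f(I)\|^2 .
\]
A fixed set $I$ lies in $S$ with probability at most $(m/n)^{|I|}$. Averaging over $S$ and applying Parseval's identity completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Take $\ell=2$, $k=\lfloor\sqrt{H/(2^{13}\epsilon)}\rfloor$ and $n=\lceil\sqrt d\,\rceil$. There are at most $d$ features, and we pad them with zeros. We have $m=32k$, $8m^2\le H/\epsilon$ and $n\ge128m$. Hence
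\[
\beta_0\le(m^2/d)^{(k+1)/2}\le\beta,\qquad \beta_0\le128^{-k-1}\le1/(16m^2).
\]
By \eqref{eq:chi}--\eqref{eq:opt}, every policy $\pi$ satisfies
\begin{equation}\label{eq:gap}
|\E_z[e_S\bar a_\pi]|\le2\beta_0\quad\Longrightarrow\quad J_S(\pi)-J_S^*\ge H(\chi-2\beta_0)>\frac H{8m^2}\ge\epsilon .
\end{equation}

(a) Let $F=J_0+R$, and let $\theta$ minimize $F(\theta)+\eta\|\theta\|^2$. Then $\nabla^2F(\theta)\succeq-2\eta I$ and
\[
\|\nabla F(\theta)\|=2\eta\|\theta\|\le2\sqrt{\eta(F(0)-\inf F)} .
\]
Both bounds tend to zero with $\eta$, and $\theta$ does not depend on $S$.

Write $\bar a_\theta$ for $\bar a_{\pi_\theta}$. Assumption~\ref{ass} gives $\|\nabla\bar a_\theta(z)\|\le G$ and $\|\nabla^2\bar a_\theta(z)\|_F\le\sqrt p\,(G^2+L_1)$. Apply Lemma~\ref{lem:hide} and Markov's inequality to $\bar a_\theta$, $\nabla\bar a_\theta$ and $\nabla^2\bar a_\theta$. Each of the bounds
\[
|\E_z[e_S\bar a_\theta]|\le2\beta_0,\qquad\|\E_z[e_S\nabla\bar a_\theta]\|\le2\beta_0G,\qquad\|\E_z[e_S\nabla^2\bar a_\theta]\|_F\le2\beta_0\sqrt p\,(G^2+L_1)
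\]
fails with probability at most $\frac14$, so some $S$ satisfies all three. For small $\eta$, \eqref{eq:JS} gives \eqref{eq:trap}, and \eqref{eq:gap} shows that $\theta$ is not $\epsilon$-optimal. Taking $R=0$, we see that a trap-free class of size $N$ must have $6HN^{5/2}\beta>1/N$. This gives the bound on the size.

(b) Let $\mathbb P_S$ be the law of the run on $M_S$. Let $\mathbb P_0$ be its law when $J_S$ is replaced by $J_0$. Under $\mathbb P_0$, the run is independent of a uniformly random $S$. By Lemma~\ref{lem:hide} and \eqref{eq:gap}, its output is then $\epsilon$-optimal for $M_S$ with probability at most $\frac14$. The chain rule for relative entropy and Lemma~\ref{lem:hide} give
\[
\E_S\,\mathrm{KL}(\mathbb P_0\,\|\,\mathbb P_S)\le\frac{TH^2\beta_0^2}{2\varsigma^2}\big(1+G^2+p(G^2+L_1)^2\big).
\]
By Pinsker's and Jensen's inequalities, the claimed bound holds on average over $S$, and hence for some $S$.

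For the last assertion, keep $n=\lceil\sqrt d\,\rceil$, take $\ell=\lceil1600\sqrt k\,\rceil$, and let $k$ be the largest integer with $2m\le n$. Then $k=\Theta(d^{1/4})$ and $\beta_0\le2^{-k}$. Since $b_0\ge1/\sqrt{2m}$ and $\Gamma\ge\ell^2/2$, we have $\Gamma b_0\ge\ell/(8\sqrt k)\ge200$, that is, $\kappa\le\chi/200$. For large $d$, \eqref{eq:chi} also gives $2\beta_0\le\chi/200$. The uniform policy has cost $0$, and the point found in (a) has
\[
-J_S(\theta)\le H(\kappa+2\beta_0)\le H\chi/100\le-J_S^*/100 .\qedhere
\]
\end{proof}

\subsection{Proof of Theorem~\ref{thm:upper}}\label{pf:upper}

We first treat one-step problems, with an arbitrary state distribution $\nu$ and costs $c(s,a)=\ip{u^*}{\phi(s,a)}$, where $\|u^*\|_1\le1$. Here a bar denotes the average over actions, and $J_{\rm u}$ is the cost of the uniform policy. Put
\[
\mu(s,a)=\nu(s)\,\frac{c(s,a)-\bar c(s)}{2A},\qquad \pi^f(a|s)=\frac1A\Big(1+\frac{f(s,a)-\bar f(s)}2\Big)\quad\text{for }f:\cS\times\cA\to[-1,1].
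\]
Then $\|\mu\|_1\le1$, $J(\pi^f)=J_{\rm u}+\ip\mu f$, and $J(\pi)=J_{\rm u}+2A\ip\mu\pi$ for every policy $\pi$.

A \emph{$T$-query algorithm} is a deterministic procedure that adaptively asks for $\ip\mu f$ at $T$ such functions $f$, and then outputs a policy, whatever answers it received. An answer is \emph{valid} if it is within $1/T$ of the truth.

\begin{lemma}\label{lem:query}
For $\epsilon\le1$, there is a $T$-query algorithm with $2A/\epsilon\le T\le(2d)^{O(\sqrt{A/\epsilon})}$ whose output is $\epsilon$-optimal whenever its answers are valid.
\end{lemma}
\begin{proof}
Let $K=\lceil2\sqrt{A/\epsilon}\,\rceil$, let $\mathsf T_K$ be the Chebyshev polynomial of degree $K$, and put
\[
P(t)=\frac{\mathsf T_K(1+2t)-1}{2K^2t},\qquad Z=P(1)\le6^K .
\]
All roots of $\mathsf T_K(1+2t)$ are negative, so $P$ is a polynomial with nonnegative coefficients, and $P(0)=1$. Also $|\mathsf T_K|\le1$ on $[-1,1]$. Hence, for $|t|\le1$,
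\[
0\le P(t)\le Z,\qquad tP(t)\ge\max(t,0)-K^{-2}.
\]

Given a policy $\pi$ and a vector $u$ with $\|u\|_1\le1$, revise $\pi$ as follows. Draw $a$ from $\pi(\cdot|s)$ and $a'$ uniformly, and let $\psi=\frac12(\phi(s,a)-\phi(s,a'))$. Play $a'$ with probability $P(\ip u\psi)/Z$, and play $a$ otherwise. The revision lowers the cost by
\[
\mathrm{gain}(u)=\frac1Z\,\E\big[(c(s,a)-c(s,a'))\,P(\ip u\psi)\big].
\]
Here $c(s,a)-c(s,a')=2\ip{u^*}\psi$, and $a'$ is a best action with probability at least $1/A$. So if $\pi$ is not $\epsilon$-optimal, then
\[
\mathrm{gain}(u^*)>\frac2Z\Big(\frac\epsilon{2A}-\frac1{K^2}\Big)\ge4\kappa,\qquad\text{where }\kappa=\frac\epsilon{8AZ}.
\]

Expanding $P$ writes $\mathrm{gain}(u)$ as a combination of at most $(d+1)^K$ moments $\E[(c(s,a)-c(s,a'))\psi_I]$, where $\psi_I$ is a product of fewer than $K$ coordinates of $\psi$. The absolute values of the coefficients sum to at most $1$. Each moment equals $2A\ip\mu{f_I}$ for the known function
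\[
f_I(s,b)=\E\big[(\mathbf 1\{a=b\}-\mathbf 1\{a'=b\})\,\psi_I\,\big|\,s\big]\in[-1,1].
\]
Thus $(d+1)^K$ answers of accuracy $\kappa/(2A)$ determine $\mathrm{gain}(u)$ within $\kappa$, for all $u$ at once.

The algorithm starts from the uniform policy. If the largest estimated gain is at most $3\kappa$, it outputs the current policy, which is then $\epsilon$-optimal. Otherwise it makes the revision with the largest estimate, and the cost falls by at least $2\kappa$. This happens at most $1/\kappa$ times. Since $A/\epsilon\le K^2$, we may take $T=(2d)^{O(K)}$.
\end{proof}

\begin{lemma}\label{lem:mw}
Let $2A\epsilon\le1$, and let $T$ be as in Lemma~\ref{lem:query}. The one-step problems have an improvement scheme with accuracy $2A\epsilon$ in which $n$, $D$, $D'$ and $1/\Delta$ are polynomial in $T$ and $\Lambda=\log(2|\cS|A)$.
\end{lemma}
\begin{proof}
\emph{Anchors.} Run the algorithm with all answers equal to zero. Let $g_1,\dots,g_T$ be its queries and $g_{T+1}$ its output. Take $\pi_i^1=\pi^{g_i}$ and let $\pi_i^0$ be uniform, so that $B^*\le1$ is the average of the numbers $|\ip\mu{g_i}|$.

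Put $B_0=1/(T(T+1))$, and suppose that $B^*<B_0$. Then $|\ip\mu{g_i}|\le1/T$ for all $i$, so the zero answers are valid. Hence $J^*\ge J_{\rm u}-2A/T-\epsilon\ge J_{\rm u}-2\epsilon$. The uniform policy plays a worst action with probability at least $1/A$, so every policy is within $A(J_{\rm u}-J^*)\le2A\epsilon$ of optimal. We may therefore assume that $B^*\ge B_0$.

\emph{Removing the scale.} We next obtain a $T'$-query algorithm, with $T'=\mathrm{poly}(T)$, that outputs a $2\epsilon$-optimal policy from valid answers about $y\mu$, for any unknown $y\in[y_0,1]$, where $y_0=B_0/2$.

Take $T'\ge2T/y_0$, large enough to cover the following queries. For each $y'$ in a grid of $[y_0,1]$ with spacing at most $y_0/(2T)$, run the original algorithm on the answers divided by $y'$. For the grid point nearest to $y$, these rescaled answers are valid for $\mu$. Then query all the resulting policies, and output one with the smallest answer. This last step loses at most $4A/(T'y_0)\le\epsilon$.

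\emph{The scheme.} Consider all runs of the new algorithm whose answers are multiples of $1/T'$ in $[-1,1]$. Let $\mathcal F$ consist of their queries and the negatives of these, so that $|\mathcal F|\le2(2T'+1)^{T'}$. Put
\[
\rho=6T'\Lambda,\qquad L=\lceil12T'\rho\rceil,\qquad\Delta=\frac{B_0}{48LT'},\qquad\Phi(F)=\log\sum_{s,a}2\cosh F(s,a).
\]
The function $\Phi$ is convex and satisfies $\|F\|_\infty\le\Phi(F)\le\|F\|_\infty+\Lambda$ and $\|\nabla\Phi\|_1\le1$. Its second derivative in a direction $h$ is at most $\|h\|_\infty^2$.

A label $w$ encodes a list $(f_1,\dots,f_L)\in\mathcal F^L$, through any surjection from $\{0,1\}^n$ with $n=O(LT'\log T')$. Let $F_w=\frac\rho L\sum_if_i$. Run the new algorithm, answering each query $f$ by $\ip{\nabla\Phi(F_w)}f$ rounded to the nearest multiple of $1/T'$. Let $\out(w)$ be its output. The $2LT'$ successors of $w$ are obtained by replacing one $f_i$ by a query of this run or by its negative. Finally, let
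\[
r(w)=\frac{\Phi(F_w)}{2\rho},\qquad\probe(w)=\pi^f\quad\text{with } f=-\frac{B_0}{4\rho}F_w .
\]

\emph{Verification of \eqref{eq:scheme}.} For $B\in[B^*/2,B^*]$, put $y=B_0/(2B)\in[y_0,1]$. Then
\[
\Psi(w)=J_{\rm u}+\frac B{2\rho}\,\Xi(F_w),\qquad\text{where }\Xi(F)=\Phi(F)-\ip{y\mu}F\ge0 .
\]
Let $e=\nabla\Xi(F_w)=\nabla\Phi(F_w)-y\mu$. By convexity, $\ip e{F_w}\ge\Xi(F_w)-\Xi(0)\ge-\Lambda$.

Suppose that no successor lowers $\Psi$ by more than $2\Delta$. Let $f$ be a query of the run, or its negative. For every $i$,
\[
-\frac{8\rho\Delta}{B_0}\le\frac\rho L\ip e{f-f_i}+\frac{2\rho^2}{L^2}.
\]
Averaging over $i$ gives
\[
\ip ef\ge-\frac\Lambda\rho-\frac{2\rho}L-\frac{8L\Delta}{B_0}\ge-\frac1{2T'} .
\]
This holds for both signs of $f$, and rounding adds an error of at most $1/(2T')$. So all answers in the run are valid for $y\mu$, and $\out(w)$ is $2\epsilon$-optimal.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
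Apply Lemmas~\ref{lem:query} and~\ref{lem:mw} with $\epsilon/(8ACH)$ in place of $\epsilon$, and then Proposition~\ref{prop:compile}. For each step $h$, this gives an $\epsilon/(CH)$-trap-free class for the one-step problems on the states of that step. Its size is $N=\Lambda^{O(1)}(2d)^{O(A\sqrt{CH/\epsilon})}$. Combine these classes, with a separate block of parameters for each step.

Let $\theta$ be a $(1/N)$-SOSP, and let $\pi=\pi_\theta$. Neither $d_h^\pi$ nor $Q_h^\pi$ depends on block $h$. As a function of that block, $J$ is therefore a constant plus the cost of a one-step linear problem with state distribution $d_h^\pi$. Block $h$ is a $(1/N)$-SOSP of this problem, so
\[
\E_{s\sim d_h^\pi}[\mathrm{gap}_h(s)]\le\frac\epsilon{CH},\qquad\text{where }\mathrm{gap}_h(s)=\sum_a\pi(a|s)Q_h^\pi(s,a)-\min_aQ_h^\pi(s,a).
\]
The performance difference identity \citep{kakade} and condition (ii) now give
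\[
J(\pi)-J^*=\sum_h\E_{s\sim d_h^{\pi^*}}\sum_a\big(\pi(a|s)-\pi^*(a|s)\big)Q_h^\pi(s,a)\le C\sum_h\E_{s\sim d_h^\pi}[\mathrm{gap}_h(s)]\le\epsilon .
\]
The combined class has size at most $HN$.
\end{proof}

\section{Conclusions}\label{sec:concl}

We studied how large a policy class must be for second-order stationarity to imply near-optimality. On shaped trees, the ability to escape saddle points reduces the number of parameters from $2^H-1$ to $4H+10$, so reparameterization cannot take its place. On linear MDPs, the required size is $d^{\Theta(\sqrt{H/\epsilon})}$, so a polynomial guarantee of optimality must rest on more than stationarity of the expected cost. It remains open whether standard architectures are trap-free on shaped trees, and how the exponent for linear MDPs depends on the number of actions and the coverage constant.

\end{document}
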